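\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\vec{1}}
\newcommand{\E}{\mathbb{E}}

\title{Competitive Diffusion among Many Firms:\\ Quality, Seeding, or Exit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Fazeli, Ajorlou and Jadbabaie in which firms divide a budget between product quality and initial seeding in a social network. Their equilibrium theorem covers two firms, identical consumers, and parameters for which consumption evolves linearly. We allow any number $m$ of firms and heterogeneous consumers who may abandon a product, which makes the dynamics nonlinear. Consumers have quadratic payoffs in which satiation outweighs the peer effect and quality attracts demand. Under an explicit viability condition on the firms, which holds automatically in the original model, we prove that a pure Nash equilibrium exists, has a water-filling form, and is unique up to ties in centrality. If there are two firms, or if no product can be abandoned, uniqueness extends to coarse correlated equilibria. We then show that the constant in the viability condition cannot be lowered on any network. In particular, for identical consumers with isolation payoff proportional to $\alpha x-\beta x^2$ and $1<2\beta<1+m\alpha$, a pure equilibrium exists for all budgets, costs and discount factors if and only if $2\beta\geq 1+(m-1)\alpha$.
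\end{abstract}

\section{Introduction}

A firm that launches a product with network effects can spend its money in two ways. Free offers to well-placed consumers give it an early lead, which fades. A better product attracts consumers in every period, but only to the extent that it is better than the alternatives. A firm that is far behind in quality may therefore prefer to spend on free offers, collect the early sales, and let its product disappear. Any account of the tradeoff in a market with several rivals has to deal with this option.

Fazeli, Ajorlou and Jadbabaie \cite{faj} analyzed the tradeoff for two firms and identical myopic consumers, whose isolation payoff from consuming $x$ units of a product of quality $q$ is $q(\alpha x-\beta x^2)$. Their main theorem states that, when $1+\alpha\leq 2\beta\leq 2\alpha$, the game has a unique Nash equilibrium, in which firms seed consumers in order of centrality. The proof has two ingredients. The dynamics are linear because nonnegativity of consumption never binds, and a minimax theorem applies because there are two firms. With a third firm both are lost. In fact, nonnegativity can then bind for every $(\alpha,\beta)$ in the range above.

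In this paper we extend that theorem to $m\geq2$ firms, heterogeneous consumers, and the exact constrained best response dynamics. Throughout, we assume that satiation outweighs the peer effect and that quality attracts demand (Assumption~\ref{asm}). We call a firm \emph{viable} if its product cannot be abandoned, or if the discounted value of the margin that protects it from abandonment, when nobody seeds, exceeds the value of all the seeds it can afford. This is an explicit inequality in the data of the game. If every firm is viable, then a pure equilibrium exists, it is unique up to ties in centrality, and it follows a water-filling rule (Theorem~\ref{main}). The theorem of \cite{faj} is a special case. In another special case, with the consumers of \cite{faj}, equal budgets and a discount factor above $2/3$, the conclusion holds for every number of firms and every network.

We also prove a converse for identical consumers (Theorem~\ref{sharp}). If $1<2\beta<1+(m-1)\alpha$, then on every network there are games, with discount factor near one, that miss viability by an arbitrarily small factor and have no pure equilibrium. Thus $2\beta\geq1+(m-1)\alpha$ is the exact threshold for existence at all budgets, costs and discount factors. For $m=2$, the inequality imposed in \cite{faj} to keep the dynamics linear turns out to be necessary for such a guarantee.

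Seeding has a large literature, including influence maximization \cite{kkt}, competitive contagion \cite{ghk}, and centrality in linear-quadratic games \cite{bcz}. The closest works are \cite{faj} and its precursor \cite{faj14}. Siami, Ajorlou and Jadbabaie \cite{saj} study sparse seeding in a duopoly with linear dynamics and name oligopoly as a direction for future research. Mei and Bullo \cite{mb} obtain a unique equilibrium at each stage of a seeding and quality game with many firms. Their consumers follow a prescribed probabilistic conversion rule, whereas ours optimize under constraints and our firms decide once for an infinite horizon.

Several of our tools are known. The share function that emerges from the consumers' problem is the elimination probability in the reverse lottery contest of Fu, Lu and Wang \cite{flw}. Our treatment of the linear regime applies the convexity argument of Goodman \cite{goodman}, developed for socially concave games by Even-Dar, Mansour and Nadav \cite{emn} and by Hart and Mas-Colell \cite{hm}. Truncated shares are known to destroy pure equilibria in static contests \cite{cg}. Our contribution is the comparison that carries existence and uniqueness over to the nonlinear network game, whose payoffs need not be concave, together with the matching nonexistence result.

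\section{The Constrained Spread Dynamics}\label{sec2}

There are $n$ agents, indexed by $i,j$, and $m\geq2$ firms, indexed by $k,l$. The network is a row stochastic matrix $G=(g_{ij})$ with zero diagonal. Product $k$ has quality $q_k>0$. At time $t$ agent $i$ consumes $x_{ik}(t)\geq0$ of product $k$, with $\sum_kx_{ik}(t)=1$. We write $\vec x_k(t)=(x_{ik}(t))_{i}$, $z_{ik}(t)=\sum_jg_{ij}x_{jk}(t)$ and $y_+=\max\{y,0\}$. Inequalities between vectors are entrywise.

At time $t+1$ agent $i$ chooses the point $x$ of the unit simplex in $\mathbb{R}^m$ that maximizes
\begin{equation}\label{agent}
\sum_{k=1}^m q_k\left(\alpha_{ik}x_k-\beta_ix_k^2+x_kz_{ik}(t)\right).
\end{equation}
The first two terms form the isolation payoff, and the last is the payoff from coordinating with neighbors. We say that agents are \emph{identical} if $\alpha_{ik}=\alpha$ and $\beta_i=\beta$ for all $i,k$.

\begin{asm}\label{asm}
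For all $i$ and $k$, we have $\alpha_{ik}>0$ and $1<2\beta_i<1+\sum_l\alpha_{il}$.
\end{asm}

This assumption is in force throughout. The lower bound on $2\beta_i$ says that satiation outweighs the peer effect. The upper bound makes higher quality attract consumption. The model of \cite{faj} has $m=2$, identical agents and $1+\alpha\leq2\beta\leq2\alpha$, so it satisfies both.

The function \eqref{agent} is strictly concave, and its Karush--Kuhn--Tucker (KKT) conditions give
\begin{equation}\label{update}
x_{ik}(t+1)=\frac{1}{2\beta_i}\left(\alpha_{ik}+z_{ik}(t)-\frac{\mu_i(t)}{q_k}\right)_+,
\end{equation}
where $\mu_i(t)$ is the unique number for which these quantities sum to one over $k$. Define
\begin{equation}\label{defs}
A_i=1+\sum_l\alpha_{il}-2\beta_i>0,\qquad H(q)=\Big(\sum_l\frac1{q_l}\Big)^{-1},\qquad h_k(q)=\frac{H(q)}{q_k},\qquad \theta_k=\min_i\frac{\alpha_{ik}}{A_i}.
\end{equation}
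The numbers $h_k(q)$ lie in $(0,1)$ and sum to one. They measure the quality handicaps of the products, and
\begin{equation}\label{deriv}
\frac{\partial h_k}{\partial q_k}=-\frac{h_k(1-h_k)}{q_k},\qquad\qquad \frac{\partial h_k}{\partial q_l}=\frac{h_kh_l}{q_l}\quad(l\neq k).
\end{equation}
We call $q$ \emph{regular} if $h_k(q)\leq\theta_k$ for every $k$. Finally, let
\[
W=\Big(\frac{g_{ij}}{2\beta_i}\Big)_{i,j},\qquad\qquad \vec u_k(h)=\Big(\frac{\alpha_{ik}-A_ih}{2\beta_i}\Big)_{i}.
\]

The update \eqref{update} couples all products through $\mu_i(t)$. The next lemma bounds it by linear updates that involve one product at a time.

\begin{lem}\label{compare}
For every initial state and every $t\geq0$, the following hold.
\begin{enumerate}
\item[(a)] $\vec x_k(t+1)\leq W\vec x_k(t)+\vec u_k(\min\{h_k(q),\theta_k\})$.
\item[(b)] If $q'\geq q$ is regular and $q'_k=q_k$, then $\vec x_k(t+1)\geq W\vec x_k(t)+\vec u_k(h_k(q'))$.
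\end{enumerate}
In particular, if $q$ is regular, then $\vec x_k(t+1)=W\vec x_k(t)+\vec u_k(h_k(q))$ for all $k$.
\end{lem}
\begin{IEEEproof}
Fix $i$ and $t$, and put $\phi(\mu)=\sum_l(\alpha_{il}+z_{il}(t)-\mu/q_l)_+$. This function is nonincreasing, is strictly decreasing where it is positive, and satisfies $\phi(\mu_i(t))=2\beta_i$. Note that $\sum_lz_{il}(t)=1$.

Dropping the positive parts gives $\phi(A_iH(q))\geq\sum_l\alpha_{il}+1-A_i=2\beta_i$. Hence $\mu_i(t)\geq A_iH(q)$, and \eqref{update} yields
\begin{equation}\label{upper}
\vec x_k(t+1)\leq\big(W\vec x_k(t)+\vec u_k(h_k(q))\big)_+.
\end{equation}
Replacing $h_k(q)$ by $\min\{h_k(q),\theta_k\}$ can only increase $\vec u_k$, and makes it nonnegative. This proves (a).

For (b), we use $q'\geq q$ and then the regularity of $q'$ to get
\[
\phi(A_iH(q'))\leq\sum_l\big(\alpha_{il}+z_{il}(t)-A_ih_l(q')\big)_+=\sum_l\big(\alpha_{il}+z_{il}(t)-A_ih_l(q')\big)=2\beta_i.
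\]
Hence $\mu_i(t)\leq A_iH(q')$. Since $q_k=q_k'$, this gives $\mu_i(t)/q_k\leq A_ih_k(q')$, and (b) follows from \eqref{update}. For the last statement take $q'=q$.
\end{IEEEproof}

For identical agents we write $A=m\alpha+1-2\beta$ and $\theta=\alpha/A$. Then
\begin{equation}\label{threshold}
\theta\geq1\quad\Longleftrightarrow\quad 2\beta\geq1+(m-1)\alpha.
\end{equation}
When \eqref{threshold} holds, every $q$ is regular. Otherwise a product of sufficiently low relative quality has $h_k(q)>\theta$. By \eqref{upper}, its largest consumption level then falls by at least $(Ah_k(q)-\alpha)/(2\beta)$ per period until the product disappears. For $m\geq3$ and $\beta\leq\alpha$, the inequalities in \eqref{threshold} always fail.

\section{Equilibrium Budget Allocation}\label{sec3}

Seeding and quality have unit costs $c_s,c_q>0$. As in \cite{faj}, quality is at least a fixed $\epsilon>0$. Firm $k$ has a budget $K_k>c_q\epsilon$ and chooses a seeding vector $\vec S_k=(S_{ik})_i$ and a quality $q_k$ subject to
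\begin{equation}\label{feasible}
0\leq S_{ik}\leq\frac1m,\qquad q_k\geq\epsilon,\qquad c_ss_k+c_qq_k=K_k,\qquad\text{where } s_k=\one^T\vec S_k.
\end{equation}
Thus $q_k$ is an affine function of $\vec S_k$, and we identify an action with $\vec S_k$, which ranges over a nonempty polytope. We write $S$ for a profile, $S_{-k}$ for the actions of the rivals of $k$, and $\bar q=(K_k/c_q)_k$ for the qualities when nobody seeds. Seeds take consumption equally from all rivals:
\begin{equation}\label{initial}
\vec x_k(0)=\frac1m\one+\vec S_k-\frac1{m-1}\sum_{l\neq k}\vec S_l.
\end{equation}
These vectors sum to $\one$, and $1/m$ is the largest common cap that keeps them nonnegative. Firms move simultaneously, and for a discount factor $\delta\in(0,1)$ firm $k$ receives
\[
U_k(S)=\sum_{t=0}^\infty\delta^t\,\one^T\vec x_k(t).
\]
The payoffs sum to $n/(1-\delta)$. For $m=2$, the actions, the initial state and the objectives are those of \cite{faj}.

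The matrix $W$ is nonnegative with row sums below one. Define the centrality vector and the weight of quality by
\begin{equation}\label{vlambda}
v=(I-\delta W^T)^{-1}\one\geq\one,\qquad\qquad \lambda=\frac{\delta}{1-\delta}\sum_i\frac{v_iA_i}{2\beta_i}>0.
\end{equation}
We will compare the game with the \emph{linear game}, which has the same actions and the payoffs
\begin{equation}\label{linear}
L_k(S)=R_k(S_{-k})+v^T\vec S_k-\lambda h_k(q),
\end{equation}
where
\[
R_k(S_{-k})=v^T\Big(\frac1m\one-\frac1{m-1}\sum_{l\neq k}\vec S_l+\frac{\delta}{1-\delta}\vec u_k(0)\Big).
\]

\begin{lem}\label{bounds}
For every profile $S$ and every firm $k$:
\begin{enumerate}
\item[(a)] $U_k(S)\leq R_k(S_{-k})+v^T\vec S_k-\lambda\min\{h_k(q),\theta_k\}$;
\item[(b)] if $q$ is regular, then $U_k(S)=L_k(S)$;
\item[(c)] if $\bar q$ is regular, then $U_k(\vec0,S_{-k})\geq R_k(S_{-k})-\lambda h_k(\bar q)$.
\end{enumerate}
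\end{lem}
\begin{IEEEproof}
If $\vec y(0)=\vec x_k(0)$ and $\vec y(t+1)=W\vec y(t)+\vec u_k(h)$, then
\[
\sum_t\delta^t\one^T\vec y(t)=v^T\vec x_k(0)+\frac{\delta}{1-\delta}v^T\vec u_k(h)=R_k(S_{-k})+v^T\vec S_k-\lambda h.
\]
Because $W\geq0$, the inequalities of Lemma~\ref{compare} can be iterated to compare $\vec x_k(t)$ with such a sequence. This gives (a) and (b). For (c), apply Lemma~\ref{compare}(b) with $q'=\bar q$. This is allowed because every feasible $q$ satisfies $q\leq\bar q$, and $q_k=\bar q_k$ when $\vec S_k=\vec0$.
\end{IEEEproof}

A \emph{coarse correlated equilibrium} is a probability distribution over profiles under which no firm can raise its expected payoff by switching to a fixed action. Every pure, mixed or correlated equilibrium is of this kind. The next proof verifies that the linear game is socially concave and then follows the argument of \cite{goodman,emn,hm}.

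\begin{lem}\label{lingame}
The linear game has a pure Nash equilibrium, and all its pure equilibria have the same quality vector. Each of its coarse correlated equilibria is concentrated on its pure equilibria.
\end{lem}
\begin{IEEEproof}
Since $h_k=(1+q_k\sum_{l\neq k}1/q_l)^{-1}$ is strictly convex in $q_k$, the payoff $L_k$ is concave in $\vec S_k$. A game with nonempty compact convex action sets in Euclidean spaces and continuous payoffs, each concave in the player's own action, has a pure equilibrium \cite[Theorem~1]{rosen}. This gives existence.

The second derivative of $H$ at $q$ in a direction $d$ is
\[
-2H(q)\Big[\sum_lh_ly_l^2-\Big(\sum_lh_ly_l\Big)^2\Big],\qquad y_l=\frac{d_l}{q_l}.
\]
The bracket is a variance with positive weights, so it is positive if $d_k=0$ and $d\neq0$. Hence $h_k=H/q_k$ is strictly concave in $q_{-k}$, and $L_k$ is convex in $S_{-k}$. Also, $\sum_kL_k$ is constant, because the seeding terms cancel and $\sum_kh_k=1$.

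Let $S$ be drawn from a coarse correlated equilibrium, and let $\hat S=\E S$ and $\hat q=\E q$. For every action $\vec S_k'$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E L_k(S)\geq\E L_k(\vec S_k',S_{-k})\geq L_k(\vec S_k',\hat S_{-k}).
\end{equation}
Take $\vec S_k'=\hat S_k$ and sum over $k$. The two ends have the same sum, so for this choice both inequalities are equalities for every $k$. Thus $\E L_k(S)=L_k(\hat S)$, and \eqref{jensen} shows that $\hat S$ is a pure equilibrium. Equality in Jensen's inequality forces $q_{-k}=\hat q_{-k}$ almost surely for every $k$, so $q=\hat q$ almost surely.

Since $\hat S_k$ is a best response to $\hat S_{-k}$, it follows that $v^T\vec S_k\leq v^T\hat S_k$ almost surely. The two sides have the same mean, so they are almost surely equal. The best responses of firm $k$ depend on its rivals only through $q_{-k}$. Hence $S$ is almost surely a pure equilibrium.

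Finally, a fair lottery between two pure equilibria is a coarse correlated equilibrium, so the two have the same quality vector.
\end{IEEEproof}

\begin{mydef}\label{viable}
Let $\bar V_k$ be the maximum of $v^T\vec S_k$ over the actions of firm $k$, so that $0\leq\bar V_k\leq\one^Tv/m$. Firm $k$ is \emph{viable} if
\begin{equation}\label{viability}
\theta_k\geq1\qquad\text{or}\qquad\lambda\big(\theta_k-h_k(\bar q)\big)>\bar V_k.
\end{equation}
\end{mydef}

Viability does not require the dynamics to be linear at all feasible profiles, as Example~\ref{example} will show. We can now state the main result.

\begin{thm}\label{main}
Let $m\geq2$, let Assumption~\ref{asm} hold, and suppose that every firm is viable.
\begin{enumerate}
\item[(i)] The game has a pure Nash equilibrium. All pure equilibria have the same qualities $q^*$, seeding totals $s_k^*$ and payoffs. They differ only in how seeds are divided among agents of equal centrality. Moreover, $h_k(q^*)<\theta_k$ for all $k$.
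\item[(ii)] A feasible profile is a Nash equilibrium if and only if there are $\tilde v_1,\dots,\tilde v_m>0$ such that, for all $k$ and $i$,
\begin{equation}\label{nash}
q_k=\max\Big\{\epsilon,\ \lambda\frac{c_s}{c_q}\,\frac{h_k(q)(1-h_k(q))}{\tilde v_k}\Big\},\qquad
S_{ik}=\begin{cases}1/m,& v_i>\tilde v_k,\\ 0,& v_i<\tilde v_k.\end{cases}
\end{equation}
\item[(iii)] If $m=2$, or if $\theta_k\geq1$ for all $k$, then every coarse correlated equilibrium is concentrated on these pure equilibria.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We first show that the game and the linear game have the same pure equilibria.

Viability implies that $\bar q$ is regular. Consider a profile $S$ with $h_k(q)\geq\theta_k$. Then $\theta_k<1$, so the second alternative in \eqref{viability} holds, and
\begin{equation}\label{key}
\begin{split}
\max\{U_k(S),L_k(S)\}&\leq R_k(S_{-k})+\bar V_k-\lambda\theta_k\\
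&<R_k(S_{-k})-\lambda h_k(\bar q)\leq\min\{U_k(\vec0,S_{-k}),L_k(\vec0,S_{-k})\}.
\end{split}
\end{equation}
For $U_k$, the outer inequalities are Lemma~\ref{bounds}(a) and (c). For $L_k$, they follow from \eqref{linear} and the fact that $h_k$ increases with $q_{-k}\leq\bar q_{-k}$. By \eqref{key}, every pure equilibrium of either game satisfies $h_k(q)<\theta_k$ for all $k$.

Let $S^*$ be a pure equilibrium of the original game. These strict inequalities persist near $S^*$, so $U_k=L_k$ at all feasible profiles near $S^*$ by Lemma~\ref{bounds}(b). Therefore $\vec S_k^*$ is a local maximizer of the concave function $L_k(\cdot,S^*_{-k})$ on a convex set, and hence a global one. So $S^*$ is an equilibrium of the linear game.

Conversely, let $S^*$ be a pure equilibrium of the linear game. Its quality vector is regular, so $U_k(S^*)=L_k(S^*)$. Consider a deviation $S=(\vec S_k,S^*_{-k})$. If $h_k(q)<\theta_k$, then Lemma~\ref{bounds}(a) gives $U_k(S)\leq L_k(S)\leq L_k(S^*)$, even if the deviation drives out a rival. If $h_k(q)\geq\theta_k$, then \eqref{key} gives $U_k(S)<L_k(\vec0,S^*_{-k})\leq L_k(S^*)$. Thus $S^*$ is an equilibrium of the original game. The same inequalities show that every best response to $S^*_{-k}$ in the original game is also a best response in the linear game.

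\emph{Part (i).} Existence and the uniqueness of $q^*$ now follow from Lemma~\ref{lingame}. The budget constraint determines $s_k^*$, and $\vec S_k^*$ maximizes $v^T\vec S_k$ over the vectors in $[0,1/m]^n$ with total $s_k^*$. Two such maximizers differ only among agents of equal centrality, and they give the same payoffs in \eqref{linear}.

\emph{Part (ii).} In the linear game firm $k$ maximizes the smooth concave function $v^T\vec S_k-\lambda h_k(q)$ of $(\vec S_k,q_k)$ under the linear constraints \eqref{feasible}. The KKT conditions are therefore necessary and sufficient. Write the multiplier of the budget constraint as $\tilde v_k/c_s$. The conditions for $\vec S_k$ are the second part of \eqref{nash}. By \eqref{deriv}, the condition for $q_k$ is
\begin{equation}\label{kkt}
\tilde v_k\geq\lambda\frac{c_s}{c_q}\,\frac{h_k(1-h_k)}{q_k},\qquad\text{with equality if } q_k>\epsilon.
\end{equation}
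This is equivalent to $\tilde v_k>0$ together with the first part of \eqref{nash}.

\emph{Part (iii).} If all $\theta_k\geq1$, the two games coincide and Lemma~\ref{lingame} applies. Let $m=2$, let $S^*$ be a pure equilibrium, and draw $S$ from a coarse correlated equilibrium. Since the game has a constant sum,
\[
\E U_k(S)\geq\E U_k(\vec S_k^*,S_{-k})\geq U_k(S^*),\qquad k=1,2,
\]
where the second inequality holds pointwise. Summing over $k$ forces equality throughout. Hence, almost surely, each $\vec S_k$ is a best response to $S^*_{-k}$ in the original game, and therefore in the linear game. Strict convexity of $h_k$ in $q_k$ gives $q_k=q_k^*$, and then $v^T\vec S_k=v^T\vec S_k^*$. So $S$ is almost surely a pure equilibrium of the linear game, and thus of the original game.
\end{IEEEproof}

\begin{rem}
In the setting of \cite{faj}, both firms are viable at all budgets by \eqref{threshold}. If both qualities exceed $\epsilon$, then \eqref{nash} and $h_1q_1=h_2q_2$ give $h_k=\tilde v_k/(\tilde v_1+\tilde v_2)$, so
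\[
q_1^*=\lambda\frac{c_s}{c_q}\frac{\tilde v_2}{(\tilde v_1+\tilde v_2)^2},\qquad\qquad q_2^*=\lambda\frac{c_s}{c_q}\frac{\tilde v_1}{(\tilde v_1+\tilde v_2)^2}.
\]
Our $\lambda$ is twice theirs, so this is \cite[Theorem~1]{faj}. The qualification about ties is needed there as well, since moving seeds between equally central agents changes no payoff.
\end{rem}

\begin{cor}\label{identical}
Let agents be identical, with $1<2\beta<1+m\alpha$. Every firm is viable, on every network and for all costs, in each of the following cases:
\begin{enumerate}
\item[(a)] $2\beta\geq1+(m-1)\alpha$;
\item[(b)] $\displaystyle \alpha-A\,\frac{1/K_k}{\sum_l1/K_l}>\frac{2\beta(1-\delta)}{m\delta}$ for every $k$;
\item[(c)] all budgets are equal and $\delta>2\beta/(4\beta-1)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Case (a) is \eqref{threshold}. Since $W\one=\one/(2\beta)$,
\begin{equation}\label{lambdaid}
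\one^Tv=\frac{2\beta n}{2\beta-\delta},\qquad\qquad\lambda=\frac{\delta nA}{(1-\delta)(2\beta-\delta)}.
\end{equation}
So (b) is the inequality $\lambda(\theta-h_k(\bar q))>\one^Tv/m$, which implies viability. With equal budgets the left side of (b) is $(2\beta-1)/m$, and (b) reduces to (c).
\end{IEEEproof}

By Lemma~\ref{compare}, when the left sides in (b) are all positive they equal $2\beta-1$ times the long-run market shares obtained if nobody seeds. Case (b) thus asks only that these shares exceed a quantity of order $(1-\delta)/m$ as $\delta\to1$. The parameters of \cite{faj} satisfy $\beta\geq1$, so for them (c) holds with equal budgets whenever $\delta>2/3$.

\begin{ex}\label{example}
Take $m=3$, $n=15$, a doubly stochastic $G$, $\alpha=\beta=c_s=c_q=1$, $\delta=3/4$, $\epsilon<6$ and budgets $(11,12,13)$. Then $\theta=1/2$, $v_i=8/5$, $\lambda=72$ and $\bar V_k=8$. The feasible qualities $(6,12,13)$ give $h_1=26/51>\theta$, so product $1$ can be driven out. Nevertheless all firms are viable, since the largest $h_k(\bar q)$ is $156/431$ and $72(1/2-156/431)>9$. Condition \eqref{nash} holds with $\tilde v_k=8/5$, qualities $(10,10,10)$ and seeding totals $(1,2,3)$. By Theorem~\ref{main}, every pure equilibrium has these qualities and totals.
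\end{ex}

\subsection{Effect of Budgets on the Equilibrium}

The ranking of two firms in \cite[Proposition~1]{faj} extends to any number of firms, whatever the tastes $\alpha_{ik}$.

\begin{prop}\label{order}
Suppose that all firms are viable. If $K_k\geq K_l$, then $q_k^*\geq q_l^*$ and $s_k^*\geq s_l^*$.
\end{prop}
\begin{IEEEproof}
We claim that, for any two firms, $q_k^*<q_l^*$ implies $s_k^*\leq s_l^*$. Indeed, in this case $h_k>h_l$ and
\[
h_k^2(1-h_k)-h_l^2(1-h_l)=(h_k-h_l)\big[(h_k+h_l)(1-h_k-h_l)+h_kh_l\big]>0.
\]
Since $1/q_k=h_k/H$ and $q_l^*>\epsilon$, condition \eqref{kkt} gives $\tilde v_k>\tilde v_l$. Every agent seeded by $k$ is then fully seeded by $l$, which proves the claim.

Now let $K_k\geq K_l$. If $q_k^*<q_l^*$, the claim contradicts the budget constraints. If $q_k^*>q_l^*$, the claim with the roles exchanged gives $s_k^*\geq s_l^*$. If $q_k^*=q_l^*$, the budget constraints give the same conclusion.
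\end{IEEEproof}

\subsection{Effect of the Network and the Number of Firms on the Equilibrium}

For identical agents, let
\[
\Lambda_m=\lambda\frac{m-1}{m^2}=\frac{\delta n}{(1-\delta)(2\beta-\delta)}\Big(\alpha-\frac{2\beta-1}{m}\Big)\Big(1-\frac1m\Big).
\]
This quantity does not depend on $G$, and it increases with $m$ once Assumption~\ref{asm} holds.

\begin{prop}\label{entry}
Let agents be identical, let every firm have budget $K$, and let $\delta>2\beta/(4\beta-1)$. Then firms seed in a pure equilibrium if and only if $K/c_s>\Lambda_m/\max_iv_i$. Adding firms with the same budget weakly raises the equilibrium quality and weakly lowers the seeding total of each firm.
\end{prop}
\begin{IEEEproof}
By Corollary~\ref{identical} and Proposition~\ref{order}, all firms choose the same quality, so $h_k=1/m$. By \eqref{nash} and \eqref{kkt}, the profile without seeding is an equilibrium exactly when $c_s\Lambda_m/K\geq\max_iv_i$. Uniqueness of the seeding totals gives the first statement.

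Let $(q,s,\tilde v)$ and $(q',s',\tilde v')$ describe one firm at equilibrium with $m$ and $m'>m$ firms, and suppose that $q'<q$. Then $q>\epsilon$, and \eqref{kkt} gives
\[
\tilde v'\geq\frac{c_s\Lambda_{m'}}{c_qq'}>\frac{c_s\Lambda_m}{c_qq}=\tilde v.
\]
An agent seeded by the firm in the larger market therefore receives $1/m>1/m'$ from it in the smaller one. Hence $s'\leq s$, and the budget constraint gives $q'\geq q$, a contradiction. So $q'\geq q$, and consequently $s'\leq s$.
\end{IEEEproof}

\section{Seeding Versus Staying in the Market}\label{sec4}

We now show that neither alternative in \eqref{viability} can be weakened by a constant factor. The obstruction is a weak firm near the point at which its product is abandoned. While it stays in the market, quality is valuable to its rivals and they do not seed. It then prefers to seed and leave. Once it leaves, its rivals move money from quality to seeding, which makes staying attractive again.

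\begin{thm}\label{sharp}
Let $m\geq2$ and let agents be identical, with $1<2\beta<1+(m-1)\alpha$. Fix any network $G$, any $c_q,\epsilon>0$ and any $\zeta\in(0,1)$. For every $\delta$ sufficiently close to one, there are a seeding cost $c_s$ and budgets such that
\begin{equation}\label{almost}
\lambda\big(\theta-h_k(\bar q)\big)>\zeta\bar V_k\qquad\text{for all } k,
\end{equation}
and the game has no pure Nash equilibrium.
\end{thm}
\begin{IEEEproof}
The dynamics depend only on ratios of qualities. By changing the units of quality and money, we may take $c_q=1$ and $\epsilon<1$. Put $\gamma=2\beta-1>0$, so that $A=m\alpha-\gamma$. The hypothesis gives $1/m<\theta<1$. Define
\[
\eta=\frac{1-\theta}{m-1}<\theta,\qquad q^0=\Big(\frac1\eta,\dots,\frac1\eta,\frac1\theta\Big),\qquad w=(I-W^T)^{-1}\one\geq\one,\qquad\bar w=\frac{\one^Tw}{m}.
\]
Then $H(q^0)=1$ and $h(q^0)=(\eta,\dots,\eta,\theta)$. In particular, $q^0$ is regular.

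\emph{Step 1: Long-run shares.} For $q$ in a small compact neighborhood $N$ of $q^0$, write $h_k=h_k(q)$ and set
\begin{equation}\label{shares}
p_m(q)=\frac A\gamma(\theta-h_m)_+,\qquad p_k(q)=\frac A\gamma\Big(\theta-h_k-\frac{h_k}{1-h_m}(h_m-\theta)_+\Big)\quad(k<m).
\end{equation}
We take $N$ so small that $p_k>0$ for $k<m$. The $p_k$ sum to $A(m\theta-1)/\gamma=1$. With
\[
\mu=AH(q)\Big(1+\frac{(h_m-\theta)_+}{1-h_m}\Big),
\]
we have $\gamma p_k=(\alpha-\mu/q_k)_+$ for every $k$, and hence $(\alpha+p_k-\mu/q_k)_+=2\beta p_k$. By \eqref{update}, the state in which every agent consumes $p(q)$ is stationary.

\emph{Step 2: The transient.} Completing the square in \eqref{agent} shows that agent $i$ chooses the projection of $((\alpha+z_{ik}(t))/(2\beta))_k$ onto the simplex in the norm $\|y\|_q^2=\sum_kq_ky_k^2$. Projections onto closed convex sets are nonexpansive, and $G$ is row stochastic. Therefore
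\[
\max_i\|x_{i\cdot}(t+1)-p(q)\|_q\leq\frac1{2\beta}\max_i\|x_{i\cdot}(t)-p(q)\|_q.
\]
Regard $q$ and $S$ for the moment as independent variables, and define
\[
T_k(\delta,q,S)=\sum_{t=0}^\infty\delta^t\,\one^T\big(\vec x_k(t)-p_k(q)\one\big).
\]
The norms $\|\cdot\|_q$ are uniformly equivalent on $N$, so the series converges uniformly on the compact set $[0,1]\times N\times[0,1/m]^{nm}$. Each term is continuous, because the unique maximizer of \eqref{agent} depends continuously on $q$ and $z$. Thus $T_k$ is uniformly continuous on this set. For $\delta<1$,
\begin{equation}\label{split}
U_k=\frac{n\,p_k(q)}{1-\delta}+T_k(\delta,q,S).
\end{equation}
At $q^0$ the dynamics are linear by Lemma~\ref{compare}, so $\vec x_k(t)-p_k\one=W^t(\vec x_k(0)-p_k\one)$ and
\begin{equation}\label{transient}
T_k(1,q^0,S)=w^T\big(\vec x_k(0)-p_k(q^0)\one\big).
\end{equation}

\emph{Step 3: Costs and budgets.} For $\kappa>0$ let
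\[
a_1=\kappa\theta^2(1-\theta),\qquad a_2=\kappa\eta^2(1-\eta),\qquad a_3=\kappa\theta\eta^2.
\]
We have $a_2<a_1$, because
\[
\eta^2(1-\eta)=\eta^2\big((m-2)\eta+\theta\big)\leq(m-1)\theta\eta^2<(m-1)\theta^2\eta=\theta^2(1-\theta).
\]
Choose $\kappa$ so that $a_2$ is slightly larger than $\max_iw_i$, and then choose $b$, so that
\begin{equation}\label{choice}
a_2-\frac{a_3}{m-1}<\max_iw_i<a_2<a_1,\qquad\qquad\max\Big\{\zeta\bar w,\ \bar w-\frac{a_3}m\Big\}<b<\bar w.
\end{equation}
These constants do not depend on $\delta$. With $\tau=(1-\delta)\gamma/(nA)$, set
\[
c_s=\kappa\tau,\qquad K_k=\frac1\eta\quad(k<m),\qquad K_m=\frac1\theta+\frac{b\tau}{\theta^2(1-\theta)}.
\]
Then $q_k=K_k-\kappa\tau s_k$. For $\delta$ close to one, the action set of every firm is the whole cube $[0,1/m]^n$, and $q=q^0+O(\tau)$ lies in $N$ for every $S$.

\emph{Step 4: The limit game.} At $q^0$ we have $1/q_l=h_l$. By \eqref{deriv} and Taylor's theorem, as $\delta\to1$, uniformly in $S$,
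\begin{equation}\label{xi}
\frac{\theta-h_m(q)}{\tau}\ \longrightarrow\ \xi(S):=b-a_1s_m+a_3\sum_{k<m}s_k.
\end{equation}
In the same way, for $k<m$, the ratio $(\eta-h_k(q))/\tau$ converges uniformly to $-a_2s_k$ plus an affine function of $S_{-k}$. Also $h_k/(1-h_m)\to1/(m-1)$. Subtract the constant $(\theta-\eta)/\tau$ from $U_k$ for each $k<m$, which does not affect equilibria. By \eqref{shares}, \eqref{split} and \eqref{transient}, the resulting payoffs converge uniformly to
\begin{align*}
\tilde U_m(S)&=w^T\vec S_m+\xi(S)_++f_m(S_{-m}),\\
\tilde U_k(S)&=w^T\vec S_k-a_2s_k-\frac{(-\xi(S))_+}{m-1}+f_k(S_{-k})\qquad(k<m),
\end{align*}
for some affine functions $f_k$. These functions do not affect best responses, and we omit them below.

\emph{Step 5: The limit game has no pure equilibrium.} Suppose that $S$ is one.

First let $\xi(S)>0$. Near $S$, the derivative of $\tilde U_k$ in $S_{ik}$ is $w_i-a_2$ for $k<m$ and $w_i-a_1$ for $k=m$. All are negative by \eqref{choice}, so nobody seeds. Firm $m$ then earns $b$, whereas seeding every agent fully would earn at least $\bar w>b$. This is a contradiction.

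Hence $\xi(S)\leq0$, and firm $m$ earns $w^T\vec S_m$. Since full seeding earns at least $\bar w$, firm $m$ must seed every agent fully, and it earns exactly $\bar w$. If $\xi(S)=0$, then lowering any $S_{im}$ by a small $d>0$ gains $(a_1-w_i)d>0$, again a contradiction.

It remains to consider $\xi(S)<0$. Near $S$, the derivative of $\tilde U_1$ in $S_{i1}$ is $w_i-a_2+a_3/(m-1)$. By \eqref{choice} this is positive for an agent with the largest $w_i$, so $s_1\geq1/m$. By not seeding at all, firm $m$ would then earn at least $b+a_3/m>\bar w$. This contradiction completes the step.

\emph{Step 6: Conclusion.} If pure equilibria existed along a sequence $\delta\to1$, a subsequence of them would converge in $[0,1/m]^{nm}$. By uniform convergence to the continuous payoffs $\tilde U_k$, the limit would be an equilibrium of the limit game, contrary to Step~5. So there is no pure equilibrium for $\delta$ close to one.

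To verify \eqref{almost}, note that $\lambda\tau=\delta\gamma/(2\beta-\delta)\to1$ by \eqref{lambdaid}, and that $\bar V_k=\one^Tv/m\to\bar w$. Applying \eqref{xi} at $S=0$ gives $\lambda(\theta-h_m(\bar q))\to b>\zeta\bar w$. For $k<m$, we have $\lambda(\theta-h_k(\bar q))\to\infty$, because $h_k(\bar q)\to\eta<\theta$.
\end{IEEEproof}

\begin{cor}\label{iff}
Fix $m\geq2$, a network $G$, and identical agents with $1<2\beta<1+m\alpha$. The game has a pure Nash equilibrium for all budgets, costs and discount factors if and only if $2\beta\geq1+(m-1)\alpha$. In that case the equilibrium is unique up to ties in centrality, even among coarse correlated equilibria.
\end{cor}
\begin{IEEEproof}
Combine \eqref{threshold} with Theorems~\ref{main} and~\ref{sharp}.
\end{IEEEproof}

In particular, with $\beta\leq\alpha$ as in \cite{faj}, no existence theorem for three or more firms can cover all budgets, costs and discount factors. Some condition such as viability is unavoidable.

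\section{Conclusion}

We extended the equilibrium theorem of \cite{faj} to any number of viable firms, with heterogeneous consumers who satisfy Assumption~\ref{asm} and may abandon a product. Two linear bounds on the constrained dynamics show that the game has the same pure equilibria as a concave game, which yields existence, uniqueness up to ties, and the water-filling rule. For identical consumers we found the exact parameter range in which a pure equilibrium always exists, and we showed on every network that the constant in the viability condition is optimal.

Viability is sharp in this worst-case sense, and we do not claim that it is necessary in each individual game. We have not ruled out additional mixed equilibria when $m\geq3$ and some product can be abandoned. We have also not treated $2\beta_i\leq1$, where the peer effect is at least as strong as satiation.

\end{document}
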